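# A Short Proof for Exact Learning of Halfspaces with Random Consistent Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Wattad showed that halfspaces over $\{0,1,\ldots,n-1\}^d$ can be learned exactly by repeatedly proposing the majority of a few random consistent halfspaces. We give a short proof of this theorem.

Let $c>0$ be a constant and $n\ge2$. With $O(d)$ calls to the random consistent hypothesis oracle in each trial, the expected number of equivalence queries is at most $(1+c)d^2(\log n+\frac12\log d)$ when $d\ge6$. For $d\le5$ the bound holds with 15 added. The same argument gives the companion bound $(1+c)d(d+1)\log n$, with the same proviso, for the oracle that is uniform over the consistent Boolean functions.

The query bounds are proved from scratch. One moment computation takes the place of the uniform convergence theorem and of all concentration inequalities. For the first oracle, expected polynomial running time follows, as in the original, from a known sampler for convex bodies.

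# 1 Introduction

The subject of this paper is the class $\mathrm{HS}_n^d$ of Boolean functions

$$f_{w,t}(x)=\begin{cases}1& w^Tx\ge t\\ 0&\text{otherwise,}\end{cases}\qquad w\in\mathbb R^d,\ t\in\mathbb R,$$

on the grid $X=\{0,1,\ldots,n-1\}^d$, where $n\ge2$ and $d\ge1$. A learner has to identify an unknown member of the class with equivalence queries.

Wattad [W06] (see also Bshouty and Wattad [BW06]) analysed a natural strategy: draw $m$ random halfspaces that agree with all past counterexamples, and propose their majority. We reprove the two main results on this strategy, Theorems 9 and 19 of [W06], by a single argument.

The argument rests on one observation. If a counterexample leaves a fraction $\rho$ of the consistent halfspaces alive, then $k$ fresh random halfspaces all survive it with probability $\rho^k$. But at most half of the $m$ voters survive it, and voters and fresh halfspaces are interchangeable. Counting shows that $\rho$ cannot be much more than $1/2$ on average.

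The rest of this section fixes notation and describes the model. Section 2 compares our proof with earlier ones. Section 3 analyses the strategy for an arbitrary distribution on halfspaces. Section 4 proves the main theorem, and Section 5 lists open problems.

## 1.1 Preliminaries

We write $\log$ for the logarithm to base 2. A point $u=(w,t)$ of the *dual domain* $\mathbb R^{d+1}$ is identified with the affine function $u(x)=w^Tx-t$, and it *represents* $f_u=f_{w,t}$. Positive multiples of $u$ represent the same function. An *example* is a pair $(x,y)\in X\times\{0,1\}$, and $g$ *agrees* with it if $g(x)=y$.

We need the classical count of the cells of an arrangement [S1901].

**Lemma 1.** *Let $f_1,\ldots,f_M$ be halfspaces in $\mathbb R^d$, where $M\ge d$. As $x$ ranges over a finite set, the vector $(f_1(x),\ldots,f_M(x))$ takes at most $(eM/d)^d$ values.*

**Proof.** Lower the thresholds slightly, so that no value changes and no point of the set lies on a bounding hyperplane. The vector is then constant on each open cell cut out by these hyperplanes.

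Let $R(M,d)$ be the largest number of cells formed by at most $M$ hyperplanes, so $R(0,d)=R(M,0)=1$. The last hyperplane is cut by the others into at most $R(M-1,d-1)$ pieces, and each piece splits one cell in two. Hence
$$R(M,d)\le R(M-1,d)+R(M-1,d-1).$$
By induction, $R(M,d)\le(1+\lambda)^M\lambda^{-d}$ for $0<\lambda\le1$. Take $\lambda=d/M$. □

**Lemma 2.** $|\mathrm{HS}_n^d|\le\left(en^d/(d+1)\right)^{d+1}$.

**Proof.** Apply Lemma 1 in the dual domain, to the $n^d\ge d+1$ halfspaces $\{u\mid u(x)\ge0\}$ and to a set containing one representative of each function. □

## 1.2 The Model and the Oracles

A teacher holds a target $f\in\mathrm{HS}_n^d$. In each *trial* the learner asks an equivalence query $\mathrm{EQ}(h)$ [A88]. The answer is "Yes" if $h=f$, and otherwise a *counterexample* $(x,f(x))$ with $h(x)\ne f(x)$. The teacher may choose it knowing all the random choices made so far. We count every query, including the one answered "Yes".

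For a set $S$ of examples, let $W(S)$ be the set of $u\in\mathbb R^{d+1}$ such that $f_u$ agrees with all of $S$. Both oracles of [W06] sample a fixed distribution $\mu$ on the dual domain, conditioned on $W(S)$.

1. For the **$\mathrm{RCH}_C$-oracle**, $\mu$ is uniform on a set containing one representative of each function in $\mathrm{HS}_n^d$.
2. For the **RCH-oracle**, $\mu$ is uniform on the box
$$B=[-1,1]^d\times[-d(n-1),\,d(n-1)].$$
The box $W_0$ of [W06] is a dilate of $B$, so it defines the same oracle.

We write $\mu(f)$ for $\mu\{u\mid f_u=f\}$.

# 2 Old and New Results

The Halving algorithm [A88, L88] proposes the majority of all consistent functions and receives at most $\log|\mathrm{HS}_n^d|$ counterexamples. Bshouty et al. [BC+96] replaced this majority by that of a random sample. Maass and Turán [MT94] obtained polynomial time with $O(d^2(\log n+\log d))$ queries, and proved the lower bound $\binom d2\log n$.

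Wattad [W06] gave two bounds on the expected number of queries, for every constant $c>0$. With $O(d\min(\log d,\log n))$ calls to the $\mathrm{RCH}_C$-oracle per trial, the bound is

$$(1+c)\,d(d+1)\log n. \tag{2.1}$$

With $O(d\log d)$ calls to the RCH-oracle per trial, and in polynomial time, it is

$$(1+c)\,d^2\left(\log n+\frac{\log d}{2}\right). \tag{2.2}$$

The proof of (2.2) quotes the $\epsilon$-sample theorem of Vapnik and Chervonenkis [VC71] and the VC-dimension of halfspaces. It then constructs a small integer representation of the target and perturbs it to obtain a volume bound.

Later proofs of the $\epsilon$-sample theorem can be substituted into that argument. The simplest we know is by Csikós and Mustafa [CM20]. It applies Chernoff's bound to successively smaller samples and solves the resulting recurrence. Such bounds, and the optimal one of [LLS01], already reduce the number of calls to $O(d)$, so we claim no novelty for that number. In related work, Hanneke, Livni and Moran [HLM21] use $\epsilon$-samples to get mistake bounds that are optimal up to a constant factor, with majorities whose size is proportional to the dual VC-dimension.

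Our proof simplifies both halves of the argument.

- **Sampling.** We never show that the sample approximates every cut. Lemma 3 bounds the expected surviving fraction directly. It needs no tail inequality and no division into successful and failed trials.
- **Volume.** The representations of the target form a cone, and this cone contains a small simplex with integer vertices (Lemma 6). No margin or perturbation estimate is needed.

We obtain (2.1) and (2.2) exactly as written for all $d\ge6$ and $n\ge2$. For $d\le5$ we obtain them with an additive constant, and therefore as written once $n$ is large in terms of $c$. Some exception is unavoidable in (2.2); see the remark after Theorem 7. The calculation in [W06] absorbs a term $O(d(\log n+\log d))$ into $c$, which takes $d$ to be large in terms of $c$.

The devices we use have a history. A second sample and a random permutation come from [VC71], and samples of unequal sizes appear in [KPW92, C04]. Reading a moment as a probability about additional random points is familiar from stochastic geometry [E65, B05] and scenario optimization [CG08]. Halving with a prior is a case of weighted majority [LW94]. The integer simplex is standard in the analysis of the ellipsoid method [GLS88], and our determinant estimate is the one used for weights in [P94, W06]. Our contribution is the short proof that comes from combining them.

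# 3 Learning with a Random Majority

The algorithm is that of [BC+96, W06]. Ties in the majority may be broken in any way.

> Algorithm **RanHalv**$(\mu,m)$
>
> 1. $S\leftarrow\emptyset$.
> 2. Draw $u_1,\ldots,u_m$ independently from $\mu$ conditioned on $W(S)$.
> 3. Ask $\mathrm{EQ}(h)$ for $h=\mathrm{Maj}(f_{u_1},\ldots,f_{u_m})$.
> 4. If the answer is "Yes", output $h$. Otherwise add the counterexample to $S$ and return to step 2.

Figure 3.1: Randomized halving with the distribution $\mu$.

## 3.1 One Trial

A counterexample to the majority agrees with at most half of the voters. The next lemma bounds the mass that survives the worst such example.

**Lemma 3.** *Let $0<\epsilon\le1/2$ and $m\ge16\,d\,\epsilon^{-2}\log(1/\epsilon)$. Draw $f_1,\ldots,f_m$ independently from any distribution $\nu$ on $\mathrm{HS}_n^d$. Let $\rho$ be the maximum of $\Pr_{g\sim\nu}[g(x)=y]$ over all examples $(x,y)$ that agree with at most $m/2$ of $f_1,\ldots,f_m$. Then*
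$$E[\rho]\le\frac12+2\epsilon .$$

**Proof.** Put $k=\lceil\epsilon m\rceil$ and $M=m+k$, and draw $k$ more functions $f_{m+1},\ldots,f_M$ independently from $\nu$. Let $\mathcal A$ be the event that some example agrees with all $k$ new functions and with at most $m/2+k$ of all $M$ functions.

Given $f_1,\ldots,f_m$, the example that attains $\rho$ witnesses $\mathcal A$ with probability $\rho^k$. By Jensen's inequality,
$$E[\rho]^k\le E[\rho^k]\le\Pr[\mathcal A].$$

By symmetry, $\Pr[\mathcal A]$ is unchanged if we first draw all $M$ functions and then declare a uniformly random set $K$ of $k$ indices to be the new ones. Fix $f_1,\ldots,f_M$. By Lemma 1 there are at most $2(eM/d)^d$ sets of the form $I=\{i\mid f_i(x)=y\}$. The event $\mathcal A$ says that $K$ lies inside one of these sets with $|I|\le m/2+k$. For a given $I$,
$$\Pr[K\subseteq I]=\binom{|I|}{k}\Big/\binom Mk\le\left(\frac{|I|}{M}\right)^k.$$
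Taking a union bound and then $k$th roots, we get

$$E[\rho]\le\Big(2\,(eM/d)^d\Big)^{1/k}\cdot\frac{m/2+k}{m+k}. \tag{3.1}$$

It remains to estimate the two factors. Since $\epsilon m\ge1$, we have $k\le2\epsilon m\le m$. So the second factor is $\frac12+\frac{k}{2M}\le\frac12+\epsilon$. With $r=m/d$, the first factor is at most $(4er)^{1/(\epsilon r)}$. The assumption $r\ge16\epsilon^{-2}\log(1/\epsilon)$ gives $\ln(4er)\le\epsilon^2r/2$, so this is at most $e^{\epsilon/2}\le1+\epsilon$. Finally, $(1+\epsilon)(\frac12+\epsilon)\le\frac12+2\epsilon$. □

## 3.2 The Number of Trials

We may assume $0<c\le1$, since the bounds below only weaken as $c$ grows. From now on,

$$\epsilon=\frac{c}{24},\qquad m_0=\left\lceil16\,d\,\epsilon^{-2}\log\frac1\epsilon\right\rceil,\qquad \theta=2^{-1/(1+c)}.$$

For constant $c$ we have $m_0=O(d)$. Also $\theta=\frac12\cdot2^{c/(1+c)}\ge\frac12+\frac c6$. So for $m\ge m_0$, Lemma 3 gives

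$$E[\rho]\le\theta-\frac c{12}. \tag{3.2}$$

The slack $c/12$ is used only in Section 4.3.

**Theorem 4.** *Let $0<c\le1$ and $m\ge m_0$. For every distribution $\mu$ and every target $f$ with $\mu(f)>0$, the number $Q$ of queries asked by* **RanHalv**$(\mu,m)$ *satisfies*
$$E[Q]\le(1+c)\log\frac1{\mu(f)}+5 .$$

**Proof.** If $Q>\ell$, let $Z_\ell$ be the value of $\mu(W(S))$ after $\ell$ counterexamples. Otherwise let $Z_\ell=0$. Thus $Z_0=1$.

Condition on the first $\ell$ trials, and apply Lemma 3 to the distribution sampled in the next one. Whatever the teacher answers, $Z_{\ell+1}\le\rho Z_\ell$. By (3.2) and induction, $E[Z_\ell]\le\theta^\ell$.

Representations of the target are never eliminated, so $Z_\ell\ge\mu(f)$ whenever $Q>\ell$. With $\tau=(1+c)\log(1/\mu(f))$, this gives

$$\Pr[Q>\ell]\le\frac{\theta^\ell}{\mu(f)}=\theta^{\ell-\tau}. \tag{3.3}$$

Since $\theta\le2^{-1/2}$,
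$$E[Q]=\sum_{\ell\ge0}\Pr[Q>\ell]\le\lceil\tau\rceil+\frac1{1-\theta}\le\tau+5.\qquad\square$$

The uniform distribution gives Theorem 9 of [W06].

**Theorem 5.** *Let $0<c\le1$, $n\ge2$ and $m\ge m_0$. With $m$ calls to the $\mathrm{RCH}_C$-oracle per trial,* **RanHalv** *learns $\mathrm{HS}_n^d$ with an expected number of equivalence queries at most*
$$(1+c)\,d(d+1)\log n$$
*if $d\ge6$, and at most 7 more than this if $d\le5$.*

**Proof.** By Lemma 2,
$$\log\frac1{\mu(f)}\le d(d+1)\log n+(d+1)\log\frac e{d+1}.$$
The last term is always at most $1$, and it is less than $-5$ for $d\ge6$. Apply Theorem 4. □

The geometry of halfspaces entered Lemma 3 only through Lemma 1. For a finite class $C$ of dual VC-dimension $v\ge1$, Sauer's lemma [S72] bounds the same number of vectors by $(eM/v)^v$. The proof then gives $(1+c)\log|C|+5$ expected queries with $O(v)$ calls per trial, which is the counterpart of Theorem 8 of [W06].

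# 4 Learning in Polynomial Time

In this section $\mu$ is uniform on the box $B$. By Theorem 4, the query bound needs only a lower bound on $\mu(f)$.

## 4.1 The Volume of the Target

**Lemma 6.** *Let $b=(n-1)\sqrt d/2$. Every $f\in\mathrm{HS}_n^d$ satisfies*
$$\frac1{\mu(f)}\le(d+1)!\,(2\sqrt d)^{d+2}\,b^{\,d^2}.$$

**Proof.** Consider the cone
$$P=\{u\mid u(x)\ge0\text{ when }f(x)=1,\ \ u(x)\le0\text{ when }f(x)=0\}.$$
Its interior points represent $f$. It has interior points, since slightly lowering the threshold of a representation makes all the inequalities strict. It contains no line, since only $u=0$ vanishes on all of $X$.

Therefore $P$ has $d+1$ linearly independent extreme rays, each vanishing at $d$ affinely independent points of $X$. We recall the reason for this standard fact. Suppose a nonzero $u\in P$ does not have $d$ such zeros. Then $u$ lies in a two-dimensional subspace whose members all vanish at the zeros of $u$ in $X$. This subspace meets $P$ in a wedge with $u$ in its interior. So $u$ is a sum of two nonzero vectors on the sides of the wedge, each with more zeros in $X$. By induction, the vectors with $d$ affinely independent zeros generate $P$, and hence they span $\mathbb R^{d+1}$.

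Let $u=(w,t)$ be one of the $d+1$ vectors, with affinely independent zeros $p_1,\ldots,p_d\in X$. These zeros determine $u$ up to a scalar. After a positive rescaling,

$$u(x)=\pm\det\begin{pmatrix}1&x^T\\1&p_1^T\\ \vdots&\vdots\\1&p_d^T\end{pmatrix}.$$

So $u$ is an integer vector. Up to sign, each $w_i$ is a $d\times d$ minor with one column of ones and $d-1$ columns with entries in $[0,n-1]$. Subtract $(n-1)/2$ times the column of ones from the others, which then have length at most $b$. A determinant is at most the product of the lengths of its columns (Hadamard's inequality), so
$$|w_i|\le A:=\sqrt d\,b^{d-1},\qquad |t|=|w^Tp_1|\le d(n-1)A.$$
That is, $u$ lies in the dilated box $AB$.

The origin and these $d+1$ independent integer vectors span a simplex inside $P\cap AB$, of volume at least $1/(d+1)!$. Since $P$ is a cone,
$$\frac1{\mu(f)}=\frac{\mathrm{Vol}(AB)}{\mathrm{Vol}(P\cap AB)}\le(d+1)!\,(2A)^{d+1}\,d(n-1).$$
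Substitute $A=\sqrt d\,b^{d-1}$ and $d(n-1)=2\sqrt d\,b$. □

## 4.2 The Main Theorem

We can now prove the query bound in Theorem 19 of [W06].

**Theorem 7.** *Let $0<c\le1$, $n\ge2$ and $m\ge m_0$. With $m$ calls to the RCH-oracle per trial,* **RanHalv** *learns $\mathrm{HS}_n^d$ with an expected number of equivalence queries at most*
$$(1+c)\,d^2\left(\log n+\frac{\log d}2\right)$$
*if $d\ge6$, and at most 15 more than this if $d\le5$.*

**Proof.** By Lemma 6,
$$\log\frac1{\mu(f)}\le d^2\left(\log n+\frac{\log d}2\right)+\log\kappa_d,\qquad \kappa_d=\frac{(d+1)!\,(2\sqrt d)^{d+2}}{2^{d^2}}.$$
We have $\kappa_1=8$, $\kappa_2=24$, $\kappa_3<24$ and $\kappa_6<1/32$. For $d\ge3$ the sequence decreases, because $\kappa_{d+1}/\kappa_d\le3(d+2)\sqrt{d+1}/4^d<1$. So $\log\kappa_d\le5$ for all $d$, and $\log\kappa_d\le-5$ for $d\ge6$. Apply Theorem 4. □

**Remark.** For $d\le5$, using $c/2$ in place of $c$ absorbs the additive constants of Theorems 5 and 7 as soon as $\log n\ge30/c$. So for each $c$, both (2.1) and (2.2) hold as written for all but finitely many pairs $(n,d)$.

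The bound (2.2) cannot hold for every pair. For $d=1$ and $n=2$ it reads $1+c$. There are four targets, and for one of them the first query fails with probability at least $3/4$. The expected number of queries is then at least $7/4$.

## 4.3 The Running Time

As in [W06], polynomial time comes from simulating the RCH-oracle with a sampler for convex bodies. This is the only place where we rely on a quoted theorem.

**Lemma 8.** ([DFK91, LS93, LV06]) *Let $K\subset\mathbb R^D$ be a convex body given by a membership oracle, together with concentric balls of radii $r$ and $R$, the first inside $K$ and the second containing $K$. For every $\eta>0$, a random point within total variation distance $\eta$ of the uniform distribution on $K$ can be generated in time polynomial in $D$, $\log(R/r)$ and $1/\eta$.*

**Corollary 9.** *Let $c$ be constant, and let $m\ge m_0$ be polynomial in $d$ and $\log n$. If the RCH-oracle is replaced by the sampler of Lemma 8 with $\eta=c/(12m)$, then the bounds of Theorem 7 still hold, and the expected running time is polynomial in $d$ and $\log n$.*

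**Proof.** In each trial, the joint distribution of the $m$ voters changes by at most $m\eta=c/12$ in total variation. Since $0\le\rho\le1$, inequality (3.2) still gives $E[\rho]\le\theta$. The proof of Theorem 4 uses nothing else about the voters.

The body to be sampled is the closure of $B\cap W(S)$. It is a polytope defined by $2d+2+|S|$ inequalities with integer coefficients of absolute value at most $dn$. It contains the simplex of Lemma 6 scaled by $1/A$, and hence an axis-parallel cube of side $2^{-\mathrm{poly}(d,\log n)}$. A largest such cube can be found by linear programming. This cube and the diameter of $B$ supply the two balls, with $\log(R/r)$ polynomial in $d$ and $\log n$.

Trial $\ell$ therefore takes time polynomial in $d$, $\log n$ and $\ell$. By (3.3), the probability of reaching it decays geometrically once $\ell$ exceeds $\tau=O(d^2(\log n+\log d))$. So the expected total time is polynomial. □

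# 5 Open Problems

The proof above does not settle the following questions from [W06].

1. Can the term $\frac12d^2\log d$ be removed while keeping polynomial time? By Theorem 4, it would suffice to find a distribution $\mu$ with $\log(1/\mu(f))\le(1+o(1))d^2\log n$ for every $f$, whose restrictions to the sets $W(S)$ can be sampled efficiently.
2. What is the optimal number of queries, between the lower bound $\binom d2\log n$ of [MT94] and the upper bounds above?
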